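# Beyond Partial Orders: The Complexity of Large-Margin Constraint Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In constraint classification, a linear sorting function over $k$ labels is learned from examples annotated with partial orders. We ask what other order information permits efficient learning. We answer this for every finite set of ordering predicates, assuming that instances and weight vectors lie in the unit ball of $\mathbb R^d$ and that the data are separable with margin $\gamma$. The answer depends on one number, the *width* $\omega$ of the set. Width 1 is the known polynomial case of partial orders. For $2\le\omega<\infty$ we give a learner whose running time is polynomial except for a factor $\omega^{O(1/\gamma)}$. For statistical query learners this factor is optimal up to the constant in the exponent. Under the learning with errors assumption, no learner is also polynomial in $1/\gamma$. For $\omega=\infty$, polynomial-time learning implies NP = RP, already for $d=1$ and suitable constant margin and accuracy. The lower bounds let $k$ grow and allow the learner to output any ranking function.

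## 1 Introduction

A training example rarely reveals the whole order of the labels. It may name the best label, a few relevant labels, or the outcome of some comparisons. Har-Peled, Roth and Zimak [HRZ02] observed that all of these annotations are partial orders. They also showed that one transformation, a form of Kesler's construction [DH73], reduces learning from partial orders to learning a single hyperplane.

Many natural annotations are not partial orders. We may be told that the winner is one of two candidates [CST11], that some label is not the winner [INHS17], that a label is among the top three, or that one label lies between two others. Such annotations cause no statistical difficulty. The growth function bound of [HRZ02] counts the rankings that linear sorting functions can produce, so polynomially many examples suffice for all of them. The question is computational: for which annotations does some transformation, or any other algorithm, work?

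Earlier work treats special cases. Cabannes, Rudi and Bach [CRB20] give a statistical framework for partial annotations of structured outputs. Beygelzimer et al. [BPS⁺19] show that fitting a multiclass linear classifier to ordinary and "not this label" examples is NP-hard. Following Klivans and Servedio [KS08], they also use kernels to learn from bandit feedback, with a mistake bound that is quasi-polynomial in $k$ at constant margin. Patel and Vempala [PV26] study the related problem of learning polyhedra with a margin.

A complete answer is known for the problem with no features, which is to find one ranking that satisfies given constraints. By a theorem of Bodirsky and Kára [BK10], in the form worked out by Makarychev [Mak26], this problem is polynomial if the predicates are all built from "not first" conditions or all from "not last" conditions, and it is NP-complete otherwise. We know of no such classification for learning.

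In this paper we give one, for every finite set of predicates and data separable with a margin. It has three cases, because the tractable side of the satisfiability classification splits in two. In particular, assuming NP ≠ RP and the hardness of learning with errors, *partial orders are the only ordering predicates from which large-margin linear sorting functions can be learned in fully polynomial time.* The framework of [HRZ02] is therefore the largest one possible.

Section 2 defines the width and states the classification. Section 3 gives a transformation to binary classification for every finite width. Section 4.1 shows that its exponential cost is unavoidable for statistical query learners, and gives cryptographic evidence against all polynomial-time learners. Section 4.2 treats infinite width.

## 2 Learning Problems

We write $[k]=\{1,\dots,k\}$. A *ranking* lists a finite set from best to worst, and $S^k$ is the set of rankings of $[k]$. Lists are concatenated by juxtaposition.

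**Definition 1 (Language)** A *predicate* of arity $r$ is a nonempty set $R\subseteq S^r$. A *language* $\Gamma$ is a finite nonempty set of predicates. A *$\Gamma$-constraint* consists of a predicate $R\in\Gamma$ and an injective map from its *positions* $[r]$ to the labels $[k]$. A ranking of $[k]$ *satisfies* the constraint if the ranking it induces on the positions belongs to $R$.

An example is a pair $(x,y)$, where $x\in\mathbb R^d$, $\|x\|\le1$, and $y$ is a set of at most $C$ $\Gamma$-constraints. A hypothesis is any function $h$ from instances to $S^k$. It errs on $(x,y)$ if $h(x)$ violates some constraint of $y$, and $err(h)$ is the probability of this event. The *linear sorting function* with weights $w_1,\dots,w_k$ ranks the labels by decreasing score $w_i\cdot x$.

**Definition 2 (Margin)** Let $0<\gamma\le1$. A ranking *$\gamma$-respects* scores $s\in\mathbb R^k$ if $i$ precedes $j$ whenever $s_i\ge s_j+\gamma$. The scores satisfy $y$ *with margin $\gamma$* if every ranking that $\gamma$-respects them satisfies $y$. A distribution is *$\gamma$-separable* if there are weights with $\max_i\|w_i\|\le1$ whose scores satisfy almost every example with margin $\gamma$.

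For the constraint "$i$ precedes $j$" this says $s_i-s_j\ge\gamma$, which is the constraint margin of [HRZ02]. We bound each weight vector separately, so that the margin can stay constant as $k$ grows.

**Definition 3 (Learning)** A *learner for $\Gamma$* is given $k,d,\gamma,\varepsilon$ and independent examples from a $\gamma$-separable distribution. With probability at least $2/3$ it outputs a hypothesis with $err(h)\le\varepsilon$. Its running time includes the time to evaluate $h$.

A *statistical query (SQ) learner* [Kea98] sees no examples. It submits functions $f(x,y)\in[-1,1]$ and receives their expectations up to an additive tolerance. It has *cost* at most $T$ if it makes at most $T$ queries, each of tolerance at least $1/T$.

**Definition 4 (Width)** Let $B$ be a nonempty set of positions and let $a\notin B$. The *upper rule* $(a,B)$ says that some member of $B$ precedes $a$. The *lower rule* $(a,B)$ says that some member of $B$ follows $a$. The *size* of either rule is $|B|$. A set of rules *defines* $R$ if $R$ consists of exactly the rankings that obey them all.

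Let $\omega^+(\Gamma)$ be the least $w\ge1$ such that every predicate of $\Gamma$ is defined by upper rules of size at most $w$, or $\infty$ if there is no such $w$. Define $\omega^-(\Gamma)$ in the same way with lower rules. The *width* of $\Gamma$ is $\omega=\min(\omega^+,\omega^-)$.

Thus $\omega=1$ exactly when every predicate is the set of linear extensions of a partial order. Table 1 gives further examples.

| Annotation on a list of $r$ labels | Width |
|---|---|
| the winner, the set of the best $l$, or the full ranking | $1$ |
| "the winner is one of these $l$" | $l$ |
| "this label is among the best $l$" | $l$ |
| "this label is not the winner" | $r-1$ |
| "this label is the middle one" ($r=3$) | $\infty$ |
| a language with both "not the best" and "not the worst" ($r=3$) | $\infty$ |

**Table 1.** Widths of some languages, for $1\le l<r$. The values can be checked with Lemma 1.

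**Theorem 5 (Trichotomy).** *Let $\Gamma$ be a language of width $\omega$.*

1. *If $\omega=1$, then $\Gamma$ has a learner running in time $\mathrm{poly}(k,d,C,1/\varepsilon,1/\gamma)$.*
2. *Suppose $2\le\omega<\infty$.*
   - (a) *$\Gamma$ has a learner running in time $\mathrm{poly}(k,d,C,1/\varepsilon)\,\omega^{O(1/\gamma)}$, and an SQ learner of cost $\mathrm{poly}(k,d,1/\varepsilon)\,\omega^{O(1/\gamma)}$.*
   - (b) *For each integer $c\ge1$ there is $\alpha>0$, depending only on $c$, with the following property. For all sufficiently small $\gamma$ there are $k,d$ for which no SQ learner of cost $(kd)^c\,\omega^{\alpha/\gamma}$ achieves $\varepsilon=1/4$.*
   - (c) *Under the LWE assumption (Definition 10), no learner achieves $\varepsilon=1/10$ in time $\mathrm{poly}(k,d,C,1/\gamma)$.*
3. *If $\omega=\infty$, then there are constants $\gamma,\varepsilon>0$, depending on $\Gamma$, for which no learner runs in time $\mathrm{poly}(k)$ unless NP = RP. This holds even for $d=C=1$.*

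*In parts 1 and 2(a), the degrees of the polynomials and the constants in the exponents do not depend on $\Gamma$.*

Part 1 is the result of [HRZ02] and is included for completeness.

Reversing all rankings turns $\Gamma$ into a language $\Gamma^{\rm rev}$ and exchanges $\omega^+$ with $\omega^-$. The two learning problems are equivalent: negate the weights and reverse the output. **Whenever $\omega$ is finite we therefore assume $\omega=\omega^+$**, and "rule" means upper rule.

**Definition 6 (Shuffles and Critical Rules)** For $\pi,\rho\in S^r$ and $0\le t\le r$, let $\pi*_t\rho$ list the first $t$ entries of $\pi$, followed by the other entries in the order of $\rho$. A predicate is *shuffle-closed* if it is closed under all these operations.

A rule $(a,B)$ is *critical* for $R$ if two conditions hold. First, every member of $R$ obeys it. Second, the positions outside $B\cup\{a\}$ can be split into two lists $F$ and $Q$, possibly empty, such that $F\sigma Q\in R$ for every ranking $\sigma$ of $B\cup\{a\}$ that does not begin with $a$.

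The next lemma is essentially the theory of critical circuits of antimatroids [KLS91]; see also [BK10, Mak26]. We prove the form that we need.

**Lemma 1 (Structure).**

(i) *A predicate is defined by upper rules if and only if it is shuffle-closed. In that case it is defined by its critical rules.*

(ii) *If $(a,B)$ is critical for $R$, then every set of upper rules defining $R$ contains one of size at least $|B|$. If moreover $|B|\ge2$, then $R$ is not defined by lower rules.*

*Consequently, if $2\le\omega^+(\Gamma)<\infty$, then some predicate of $\Gamma$ has a critical rule of size exactly $\omega^+(\Gamma)$, and $\omega^-(\Gamma)=\infty$.*

*Proof.* (i) Suppose $\pi$ and $\rho$ obey $(a,B)$. If $a$ is among the first $t$ entries of $\pi$, it keeps all its $\pi$-predecessors in $\pi*_t\rho$. Otherwise it keeps all its $\rho$-predecessors. In both cases $\pi*_t\rho$ obeys $(a,B)$.

Conversely, let $R$ be shuffle-closed. Call a set *feasible* if it is the set of entries of a prefix of some member of $R$. We use three facts.

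- Unions of feasible sets are feasible. If $G$ is a prefix of $\pi$ and $G'$ is a prefix of $\rho$, then $G\cup G'$ is a prefix of $\pi*_{|G|}\rho$.
- If $G$ is feasible and $b$ is the first entry of some $\rho\in R$ outside $G$, then $G\cup\{b\}$ is feasible. This is a special case of the first fact.
- A ranking $\pi$ whose prefixes are all feasible belongs to $R$. Suppose $\pi'\in R$ agrees with $\pi$ in the first $t$ places. Take $\rho\in R$ whose first $t+1$ entries form the same set as those of $\pi$. Then $\pi'*_t\rho\in R$ agrees with $\pi$ in the first $t+1$ places, and induction applies.

Let $\pi\notin R$. By the third fact, $\pi$ has a feasible prefix $G$ followed by an entry $a$ with $G\cup\{a\}$ infeasible. Choose $F\supseteq G$ maximal among the feasible sets for which $F\cup\{a\}$ is infeasible, and put
$$B=\{b\notin F : F\cup\{b\}\text{ is feasible}\}.$$
Then $a\notin F\cup B$. By the second fact, the first entry outside $F$ in any member of $R$ lies in $B$. So every member of $R$ obeys $(a,B)$. The ranking $\pi$ violates this rule, because $G\subseteq F$.

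By maximality, $F\cup\{a,b\}$ is feasible for each $b\in B$. Taking unions, $F\cup H$ is feasible for every $H\subseteq B\cup\{a\}$ other than $\{a\}$. List $F$ as in a member of $R$ that has it as a prefix. List the remaining set $Q$ as in a member with prefix $F\cup B\cup\{a\}$. The third fact now shows that $(a,B)$ is critical. Hence every ranking outside $R$ violates a critical rule.

(ii) Write $B=\{b_1,\dots,b_w\}$. The ranking $\pi=F\,a\,b_1b_2\cdots b_w\,Q$ is not in $R$, so it violates a rule $(a',B')$ of the defining set. Exchanging $a$ and $b_1$ gives a member of $R$, and only $a$ gains a predecessor in this exchange. Hence $a'=a$ and $B'\cap F=\emptyset$. For each $b\in B$ some member of $R$ begins with $F\,b\,a$, which forces $b\in B'$. Thus $|B'|\ge|B|$.

Now let $w\ge2$. Both $F\,b_1a\,b_2b_3\cdots b_w\,Q$ and $F\,b_2\,a\,b_1b_3\cdots b_w\,Q$ lie in $R$. If $R$ were defined by lower rules, the mirror image of (i) would let us keep the suffix $b_2\cdots b_wQ$ of the first and order the other entries as in the second. The result is $\pi\notin R$, a contradiction. ∎

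**Lemma 2 (Margin of a rule).** *If every ranking that $\gamma$-respects $s$ obeys $(a,B)$, then $\max_{b\in B}s_b\ge s_a+\gamma$.*

*Proof.* Otherwise we can raise $s_a$ by some amount in $[0,\gamma)$ so that it exceeds $\max_{b\in B}s_b$. Sorting the new scores gives a ranking that $\gamma$-respects $s$ and violates the rule. ∎

## 3 Learning

In this section $\omega$ is finite, and each constraint is replaced by defining rules of size at most $\omega$. The scores obeying a rule of size two or more do not form a convex set. However, exponentiating the scores preserves their ranking and turns a gap in the maximum into a gap in the average. This is the familiar passage between maxima and sums used in tropical geometry. A kernel lets us carry it out without knowing the weights.

### 3.1 Transformation

If $\omega=1$, let $\phi(x)=x$ and $\mu=\gamma$. If $\omega\ge2$, let
$$\lambda=\frac{\ln(2\omega)}{\gamma},\qquad \mu=e^{-2\lambda}\ge\omega^{-4/\gamma},$$
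and let $\phi$ be a feature map of the positive semidefinite kernel $K(u,x)=e^{\lambda(u\cdot x-1)}$. On the unit ball we have $\mu\le K\le1$. In both cases $\|\phi(x)\|\le1$.

**Definition 7 (Expansion)** Let $\mathrm{Vec}(x,i)$ consist of $k$ blocks, with $\phi(x)$ in block $i$ and zero elsewhere. The expansion of a rule at $x$ is
$$\mathrm{Vec}(x,a,B)=\frac1{|B|}\sum_{b\in B}\mathrm{Vec}(x,b)-\mathrm{Vec}(x,a).$$
Its squared norm is at most 2. A vector $\mathbf v=(\mathbf v_1,\dots,\mathbf v_k)$ defines the hypothesis $h_{\mathbf v}$, which sorts the labels by decreasing $\mathbf v_i\cdot\phi(x)$ and breaks ties by index.

For $\omega=1$ this is the expansion of [HRZ02].

**Lemma 3.** *Let $\|w_i\|\le1$ for all $i$, and put $\mathbf v^*=(\phi(w_1),\dots,\phi(w_k))$, so that $\|\mathbf v^*\|^2\le k$. Let $(a,B)$ be a rule of the example $(x,y)$.*

(i) *If $h_{\mathbf v}(x)$ violates the rule, then $\mathbf v\cdot\mathrm{Vec}(x,a,B)\le0$.*

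(ii) *If the scores $w_i\cdot x$ satisfy $y$ with margin $\gamma$, then $\mathbf v^*\cdot\mathrm{Vec}(x,a,B)\ge\mu$.*

*Proof.* In (i), the score of $a$ is at least the score of every member of $B$, hence at least their average.

In (ii), Lemma 2 gives $b\in B$ with $w_b\cdot x\ge w_a\cdot x+\gamma$. This settles $\omega=1$. For $\omega\ge2$ it gives $K(w_b,x)\ge2\omega K(w_a,x)$. Since $K$ is positive and $|B|\le\omega$,
$$\mathbf v^*\cdot\mathrm{Vec}(x,a,B)\ge\frac{K(w_b,x)}{\omega}-K(w_a,x)\ge K(w_a,x)\ge\mu.\qquad∎$$

### 3.2 Algorithm

Start from $\mathbf v=0$ and predict with $h_{\mathbf v}$. After a mistake on $(x,y)$, choose one violated rule $(a,B)$ and add $\mathrm{Vec}(x,a,B)$ to $\mathbf v$.

**Theorem 8.** *Suppose that some weights in the unit ball satisfy all but $M^*$ examples of a sequence with margin $\gamma$. Then the algorithm makes at most $2k/\mu^2+6M^*/\mu$ mistakes.*

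*Proof.* This is the perceptron argument. After $M$ mistakes, Lemma 3(i) gives $\|\mathbf v\|^2\le2M$. An update raises $\mathbf v^*\cdot\mathbf v$ by at least $\mu$ on an example satisfied with margin $\gamma$, and lowers it by at most 2 on any other. Therefore
$$M\mu-3M^*\le\sqrt{2kM}\le \frac{M\mu}{2}+\frac{k}{\mu},$$
and the bound follows. ∎

Each score is a combination of at most $M$ kernel values, so the algorithm runs in time polynomial in $k,d,C,1/\mu$ per example. To learn a separable distribution, run it until one hypothesis survives $\lceil\varepsilon^{-1}\ln(3+6k/\mu^2)\rceil$ consecutive examples. At most $1+2k/\mu^2$ hypotheses are tried, so with probability at least $2/3$ the survivor has error at most $\varepsilon$. This proves the time bounds in parts 1 and 2(a) of Theorem 5.

### 3.3 Implementation by Statistical Queries

To compare the algorithm with the lower bound, we put it in SQ form for $\omega\ge2$. We use random Fourier features [RR07] and averaged perceptron updates [BFKV98].

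*Proof of the SQ bound in Theorem 5(2a).* Pad instances and weights to the unit vectors
$$\tilde x=\bigl(x,\sqrt{1-\|x\|^2},0\bigr),\qquad \tilde w=\bigl(w,0,\sqrt{1-\|w\|^2}\bigr).$$
Draw $g_1,\dots,g_m$ independently from $N(0,\lambda I_{d+2})$, and let $\psi(u)$ be the unit vector $m^{-1/2}(\cos g_l\cdot u,\ \sin g_l\cdot u)_{l\le m}$. With $z=\tilde w-\tilde x$ we have $\psi(\tilde w)\cdot\psi(\tilde x)=\frac1m\sum_l\cos g_l\cdot z$, whose expectation is $e^{-\lambda\|z\|^2/2}=K(w,x)$.

The deviation from this expectation is Lipschitz in $z$ with constant $\sqrt\lambda+\frac1m\sum_l\|g_l\|$. By Markov's inequality, this constant is at most $21\sqrt{\lambda(d+2)}$ with probability at least $0.95$. Apply Hoeffding's inequality on a net of the ball $\|z\|\le2$. For some $m=O(d\mu^{-2}\log(d\lambda/\mu))$, the deviation is everywhere at most $\mu/4$ with probability at least $0.9$. In that event Lemma 3 holds with $\psi(\tilde x)$, $\psi(\tilde w_i)$ and $\mu/2$ in place of $\phi(x)$, $\phi(w_i)$ and $\mu$. The expanded space now has dimension $2km$.

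Let $T=\lceil600k/(\varepsilon\mu)^2\rceil$ and start from $\mathbf v=0$. In each round, query $err(h_{\mathbf v})$ with tolerance $\varepsilon/4$, and stop if the answer is at most $3\varepsilon/4$. Otherwise $err(h_{\mathbf v})>\varepsilon/2$. Let $\mathbf g$ be the expected expansion of the first violated rule of a random example, counting zero if no rule is violated. Then
$$\mathbf v\cdot\mathbf g\le0,\qquad \mathbf v^*\cdot\mathbf g\ge\varepsilon\mu/4,\qquad\|\mathbf g\|\le\sqrt2.$$
Estimate $\mathbf g$ within Euclidean distance $1/T$, using one query per coordinate, and add the estimate to $\mathbf v$.

During the first $T$ updates, each estimate has norm at most 2, so $\|\mathbf v\|\le2T$. Each update therefore raises $\|\mathbf v\|^2$ by at most 8. It raises $\mathbf v^*\cdot\mathbf v$ by at least $\varepsilon\mu/4-\sqrt k/T\ge\varepsilon\mu/8$. Completing $T$ updates would give $T\varepsilon\mu/8\le\sqrt{8Tk}$, contrary to the choice of $T$. So the learner stops with error at most $\varepsilon$, at cost $\mathrm{poly}(k,d,1/\varepsilon,1/\mu)$. ∎

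## 4 Lower Bounds

For finite width, a satisfiable set of constraints is easy to satisfy [BK10], so the difficulty must come from the dependence of the ranking on $x$. For infinite width the difficulty is present at a single instance. We treat the two cases in turn.

### 4.1 Finite Width

Let $2\le\omega<\infty$. By Lemma 1 we can fix a predicate $R\in\Gamma$, of arity $r$, with a critical rule $(a,B)$ of size $\omega$ and corresponding lists $F,Q$.

#### Preliminaries

We embed binary classification problems, using only the predicate $R$.

**Definition 9 (Contest)** A *contest* is a finite set $U$, partitioned into $U_0$ and $U_1$, in which each $u\in U$ has at most $\omega$ *rivals* in $U\setminus\{u\}$. Weights $(w_u)_{u\in U}$ in the unit ball *explain* a binary example $(x,\sigma)$ with gap $\eta$ if every $u\notin U_\sigma$ has a rival $u'$ with $w_{u'}\cdot x\ge w_u\cdot x+\eta$. Here $\|x\|\le1$ and $\sigma\in\{0,1\}$.

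**Lemma 4 (Embedding).** *Given a contest with $|U|\ge r$, one can compute in polynomial time two sets $y_0,y_1$ of at most $|U|$ $\Gamma$-constraints each, over $k\le|U|+r$ labels that include $U$, with the following properties.*

(i) *In any ranking that satisfies $y_\sigma$, the first member of $U$ lies in $U_\sigma$.*

(ii) *Let $0<\eta\le1/r$. If fixed weights explain almost every example $(x,\sigma)$ of a distribution with gap $\eta$, then the distribution of $(\hat x,y_\sigma)$, where $\hat x=(x,1)/2$, is $(\eta/4)$-separable.*

*Proof.* Add arbitrary rivals until each $u$ has exactly $\omega$. The labels are the members of $U$ and one new label for each position in $F$ and $Q$. For every $u\notin U_\sigma$, put into $y_\sigma$ one constraint with predicate $R$. It maps $a$ to $u$, maps $B$ onto the rivals of $u$, and maps each position in $F$ and $Q$ to its own label.

Every member of $R$ obeys $(a,B)$. So in a ranking that satisfies $y_\sigma$, each $u\notin U_\sigma$ is preceded by a rival. This proves (i).

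For (ii), give $u\in U$ the raw score $w_u\cdot x$. Give the labels of $F$, in order, the constant raw scores $1+|F|\eta,\dots,1+\eta$. Give those of $Q$ the raw scores $-1-\eta,\dots,-1-|Q|\eta$. Each such constant $\kappa$ has $|\kappa|\le2$. The vectors $(w_u,0)/2$ and $(0,\kappa)/2$ lie in the unit ball, and their scores at $\hat x$ are one quarter of the raw scores.

A ranking that $(\eta/4)$-respects these scores lists $F$, then $U$, then $Q$. It also places a rival before each $u\notin U_\sigma$. Since $(a,B)$ is critical, it satisfies $y_\sigma$. ∎

A hypothesis $h$ thus yields a binary classifier $\bar h$, which reports the side of the first member of $U$ in $h(\hat x)$. By (i), the error of $\bar h$ is at most $err(h)$.

#### Statistical Query Bound

The contest will be a tree that guesses a hidden word, a few bits per level. Every internal node loses to the child that guesses the next bits correctly, and every leaf of the wrong class must lose to the root. If a leaf could be wrong in only one bit, that bit would have to cancel the gain along a whole path, and the gap would be inversely quadratic in the depth. We avoid this loss by making the two classes distant cosets of a code.

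*Proof of Theorem 5(2b).* Set
$$m=80c+51,\quad q=2^m,\quad \ell=\lfloor\log_2\omega\rfloor,\quad \Delta=\Bigl\lfloor\frac1{160\sqrt q\,\gamma}\Bigr\rfloor,\quad n=\ell\Delta .$$
Both $\Delta$ and $n$ tend to infinity as $\gamma\to0$.

*The two classes.* A Hamming ball of radius $n/10$ in $\mathbb F_2^n$ has size $V\le2^{0.47n}$. Let $D$ be a maximal subspace whose nonzero words all have weight greater than $n/10$. By maximality, the balls around $D$ cover $\mathbb F_2^n$. Hence $|D|\ge2^n/V$, and $E_0=D^\perp$ has size at most $V$. Since $V^2<2^n$, some word $\zeta$ is at distance greater than $n/10$ from $E_0$. Put $E_1=E_0+\zeta$. The distance between $E_0$ and $E_1$ exceeds $n/10$.

*The distributions.* A secret is a tuple $z=(z_1,\dots,z_n)$ of nonzero vectors in $\mathbb F_2^m$. It assigns to $\xi\in(\mathbb F_2^m)^n$ the hidden word $\beta$ with $\beta_i=\langle z_i,\xi_i\rangle$. Under $P_z$, the bit $\sigma$ is uniform and $\xi$ is uniform subject to $\beta\in E_\sigma$. The instance is the unit vector
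$$x=(nq)^{-1/2}\bigl((-1)^{\langle v,\xi_i\rangle}\bigr)_{i\in[n],\,v\in\mathbb F_2^m}.$$

*The contest.* Let $U$ consist of the binary words of lengths $0,\ell,2\ell,\dots,n$. A word of length less than $n$ belongs to $U_0$, and its rivals are its $2^\ell\le\omega$ extensions by $\ell$ bits. A word of length $n$ has the empty word as its only rival. It belongs to $U_0$ if its distance from $E_1$ is at least $n/20$. Otherwise it belongs to $U_1$, and then its distance from $E_0$ is at least $n/20$. The contest does not depend on $z$.

Give the word $u$ the raw score
$$s(u)=\sum_{i=1}^{\mathrm{length}(u)}\Bigl(\tfrac1{40}-\mathbf 1[u_i\ne\beta_i]\Bigr).$$
The $i$-th term equals $-\frac{19}{40}+\frac12(-1)^{u_i}(-1)^{\langle z_i,\xi_i\rangle}$. Place these two coefficients, divided by $\sqrt n$, in coordinates $(i,0)$ and $(i,z_i)$ of $w_u$. Then $\|w_u\|\le1$ and $w_u\cdot x=s(u)/(n\sqrt q)$.

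Extending a word by the next $\ell$ bits of $\beta$ raises its raw score by $\ell/40$. A word of length $n$ outside $U_\sigma$ differs from $\beta$ in at least $n/20$ places, so its raw score is at most $-n/40$, while the empty word has raw score 0. The weights therefore explain every example of $P_z$ with gap
$$\eta=\frac{\ell}{40n\sqrt q}=\frac1{40\Delta\sqrt q}\ge4\gamma.$$
For small $\gamma$ we have $\eta\le1/r$ and $|U|\ge r$. Lemma 4 then gives $\gamma$-separable distributions with $k\le2^{n+1}+r$ and $d=nq+1$. The example $(\hat x,y_\sigma)$ is a function of $(\xi,\sigma)$ that does not depend on $z$.

*One query.* We use a Fourier argument in the style of [BFJ⁺94]. Let $P_\circ$ be the uniform distribution on pairs $(\xi,\sigma)$. The density of $P_z$ with respect to $P_\circ$ is
$$|D|\cdot\mathbf 1[\beta\in E_\sigma]=\sum_{t\in D}(-1)^{\langle t,\beta+\sigma\zeta\rangle}.$$
For a function $f(\xi,\sigma)\in[-1,1]$ with Fourier coefficients $\hat f$, it follows that
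$$\mathbb E_{P_z}f-\mathbb E_{P_\circ}f=\sum_{t\in D\setminus\{0\}}\hat f\bigl(t_1z_1,\dots,t_nz_n,\langle t,\zeta\rangle\bigr).$$
Let $z$ be a uniform secret. For fixed $t$, the tuple $(t_1z_1,\dots,t_nz_n)$ is uniform among the tuples whose nonzero blocks are exactly the support of $t$. There are at least $(q-1)^{n/10}$ such tuples, and different $t$ give disjoint sets of tuples. Put $T=2^{(2c+1)n}$. The Cauchy–Schwarz inequality and Parseval's identity give
$$\mathbb E_z\bigl(\mathbb E_{P_z}f-\mathbb E_{P_\circ}f\bigr)^2\le|D|\,(q-1)^{-n/10}\le2^{n-(8c+5)n}=T^{-4}.$$
So the two expectations differ by more than $1/T$ for at most a $T^{-2}$ fraction of the secrets.

*The learner.* Let the oracle return $\mathbb E_{P_\circ}f$ whenever this is a legal answer, and the exact value otherwise. Fix the random choices of a learner of cost at most $T$, and consider its run when all answers come from $P_\circ$. This run determines at most $T$ queries and a hypothesis $h$. Regard the indicator that $\bar h$ errs as one more query. Its expectation under $P_\circ$ is $1/2$.

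For all but a $(T+1)/T^2$ fraction of the secrets, this run is the actual run and $err(h)\ge1/2-1/T>1/4$. Averaging over the random choices, there is a secret on which the learner succeeds with probability at most $2/T<2/3$.

Finally, for small $\gamma$ we have $kd\le4^n$ and $\Delta\ge1/(320\sqrt q\,\gamma)$. Since $2^\ell\ge\sqrt\omega$,
$$T\ge(kd)^c\,2^{\ell\Delta}\ge(kd)^c\,\omega^{\alpha/\gamma},\qquad\text{where }\alpha=\frac1{640\sqrt q}.\qquad∎$$

#### Cryptographic Bound

**Definition 10 (LWE Assumption)** There are an efficiently computable, polynomially bounded modulus $q=q(n)\ge10$ and integer noise distributions $\chi_n$ with $\Pr_{e\sim\chi_n}[|e|\ge q/5]$ negligible in $n$, for which the following holds. Let $z$ be a uniform secret in $\mathbb Z_q^n$. No randomized polynomial-time algorithm distinguishes, with constant advantage for all large $n$, independent samples $(\xi,\ \xi\cdot z+e \bmod q)$ from uniform samples. Here $\xi$ is uniform in $\mathbb Z_q^n$ and $e\sim\chi_n$.

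Regev [Reg09] proved that this assumption holds unless polynomial-time quantum algorithms can approximate the lattice problems GapSVP and SIVP within polynomial factors. Our use of it follows Klivans and Sherstov [KS09], who derived hardness of learning intersections of halfspaces from lattice cryptosystems.

*Proof of Theorem 5(2c).* Given a sample $(\xi,v)$, choose a uniform bit $\sigma$ and put $v'=v+\sigma\lfloor q/2\rfloor\bmod q$. Regard all residues as integers in $[0,q)$, and form the instance $x=(\xi,v',1)/(q(n+2))$.

Let $N=nq^2$ and $U=\{-N,\dots,N\}$. Let $U_0$ consist of the members of $U$ at distance less than $q/4$ from a multiple of $q$. The rivals of $j$ are those of $j-1$ and $j+1$ that lie in $U$.

For an LWE sample with $|e|<q/5$, the integer $\theta=v'-\xi\cdot z$ lies in $U_\sigma$. Give $j\in U$ the raw score
$$2j\theta-j^2=\theta^2-(\theta-j)^2.$$
Every $j\notin U_\sigma$ differs from $\theta$, and its rival in the direction of $\theta$ has a raw score larger by at least 1. The vectors $w_j=(-2jz,\,2j,\,-j^2)/(5N^2)$ lie in the unit ball. Their scores are the raw scores multiplied by $\eta=1/(5N^2q(n+2))$, so they explain the example with gap $\eta$.

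Conditioned on $|e|<q/5$, Lemma 4 thus gives an $(\eta/4)$-separable distribution for all large $n$. The parameters $k,d,C,1/\eta$ are polynomial in $n$, and examples can be generated without knowing $z$.

Run a supposed polynomial-time learner on these examples, and accept if $\bar h$ predicts $\sigma$ correctly on one fresh example. Reject if the time bound is exceeded. On LWE samples, we accept with probability at least $\frac23\cdot\frac9{10}-o(1)=0.6-o(1)$. On uniform samples, $\sigma$ is independent of $x$, and we accept with probability at most $1/2$. This contradicts the assumption. ∎

**Observation 11** Theorem 5(2c) also holds with one constraint per example, at accuracy $\varepsilon=1/(10k)$. Present a uniformly random member of $y_\sigma$. This lowers the error of any hypothesis by a factor of at most $k$.

### 4.2 Infinite Width

For these languages, satisfiability is NP-complete by [BK10, Mak26]. To obtain constant margin and accuracy, we need a reduction that preserves a gap and whose solutions use a bounded number of score values. We give a direct one. Like the argument of Bodirsky and Kára, it applies Ramsey theory to operations that preserve the predicates.

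#### Preliminaries

A *box* is a product $A_1\times\dots\times A_n$ of finite sets of integers. A ranking of its points is *governed by coordinate $i$* if the $i$-th coordinate is nonincreasing along the ranking, or is nondecreasing along it. This property passes to sub-boxes. We use the following consequence of the lexicographic Ramsey theorem of Fishburn and Graham.

**Lemma 5 ([FG93]; see also [BST19]).** *For all $n,m$ there is $L(n,m)\ge m$ such that, in every ranking of a box with $n$ sides of size at least $L(n,m)$, some sub-box with sides of size $m$ is governed by a coordinate.*

Call a ranking of a finite subset of $\mathbb Z^2$ *compatible* with $\Gamma$ if the following holds for every $R\in\Gamma$, of arity $r$, and all points $p_1,\dots,p_r$ with distinct first coordinates and distinct second coordinates. If sorting the indices by decreasing first coordinate gives a member of $R$, and so does sorting them by decreasing second coordinate, then the ranking also orders them as a member of $R$.

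Let $r^*$ be the largest arity in $\Gamma$, and let $m=L(2,2r^*)$.

**Lemma 6.** *Suppose a compatible ranking of $[2m]^2$ is governed by one coordinate on $[m]^2$ and by the other coordinate on $\{m+1,\dots,2m\}^2$. Then $\Gamma$ has finite width.*

*Proof.* By Lemma 5, the quadrant $\{m+1,\dots,2m\}\times[m]$ contains a box $A\times B$ with sides of size $2r^*$ that is governed by a coordinate. One of the boxes $[m]\times B$ and $A\times\{m+1,\dots,2m\}$ is governed by the other coordinate. Exchanging the two coordinates preserves compatibility. So we may assume there are sets $X,Y,Z$ of size $2r^*$ such that

- $X\times Z$ is governed by the first coordinate,
- $Y\times Z$ is governed by the second coordinate, and
- $X$ lies entirely above or entirely below $Y$.

We first separate the two boxes in the ranking. Split $X$ into halves so that $X^+\times Z$ precedes $X^-\times Z$. Split $Z$ into halves so that $Y\times Z^+$ precedes $Y\times Z^-$. Compare the last point of $X^+\times Z$ with the last point of $Y\times Z^+$. If the former comes first, then $X^+\times Z$ precedes $Y\times Z^-$. Otherwise $Y\times Z^+$ precedes $X^-\times Z$. After replacing $X$ and $Z$ by suitable halves, one of $X\times Z$ and $Y\times Z$ wholly precedes the other.

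Suppose $X$ lies above $Y$. Fix $R\in\Gamma$ of arity $r$, and fix $0\le t\le r$. Given $\pi,\rho\in R$, choose points $p_1,\dots,p_r$ whose first coordinates sort to $\pi$, with the $t$ largest in $X$ and the others in $Y$. Choose their second coordinates in $Z$ so that they sort to $\rho$.

The order that the ranking induces on these indices is obtained from $\pi*_t\rho$ by cutting after $t$ places, possibly reversing each part, and possibly exchanging the parts. Which of these steps occur depends only on the two boxes. Hence there is a bijection $\tau$ of $S^r$ such that, by compatibility,
$$\tau(\pi*_t\rho)\in R\qquad\text{for all }\pi,\rho\in R.$$
Taking $\rho=\pi$ gives $\tau(R)\subseteq R$. Since $R$ is finite, $\tau(R)=R$. It follows that $\pi*_t\rho\in R$ for all $\pi,\rho\in R$. So every predicate is shuffle-closed, and $\omega^+<\infty$ by Lemma 1.

If $X$ lies below $Y$, negate both coordinates and reverse the ranking. The result is compatible with $\Gamma^{\rm rev}$, and the same argument gives $\omega^-<\infty$. ∎

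#### The Reduction

By the PCP theorem [ALM⁺98, Hås01], there is $\varepsilon_1>0$ for which the following problem is NP-hard. Given a CNF formula with three distinct variables in each clause, decide whether it is satisfiable or every assignment falsifies more than an $\varepsilon_1$ fraction of its clauses.

*Proof of Theorem 5(3).* Let $M=\max(L(2,m),L(7,m))$. For a clause $c$, let $A_c$ be the set of the seven assignments to its variables that satisfy it. We create the following labels:

- $(v,i,j)$, for each variable $v$ and each $(i,j)\in[M]^2$;
- $(c,p)$, for each clause $c$ and each $p\in[2M]^{A_c}$.

The *gadget* of $c$ consists of the labels of $c$ and those of its three variables. Each $\alpha\in A_c$ gives every label of the gadget a *level*. The level of $(c,p)$ is $p_\alpha$. The level of $(v,i,j)$ is $i$ if $\alpha(v)$ is true, and $j$ otherwise.

Let $y_c$ be the set of all $\Gamma$-constraints on the gadget with this property: under every $\alpha\in A_c$, the labels of the constraint have distinct levels, and sorting them by decreasing level satisfies it. The size of $y_c$ is at most a constant $H$ depending only on $\Gamma$. The set is nonempty, as the labels $(c,p)$ with constant $p$ show.

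An example has instance $x=1$ and one constraint, obtained by choosing a uniform clause $c$ and then a uniform member of $y_c$. The number of labels is linear in the size of the formula.

*Satisfiable formulas give separable distributions.* A satisfying assignment gives every label one level in $[2M]$, consistently across gadgets. Take this level divided by $2M$ as its weight. Every constraint is then satisfied with margin $\gamma=1/(2M)$.

*Rankings give assignments.* Let $\pi$ be any ranking of the labels. For each variable $v$, Lemma 5 provides a box $I_v\times J_v\subseteq[M]^2$ with sides of size $m$ on which the ranking of the labels $(v,i,j)$ is governed by a coordinate. Exhaustive search finds such a box and coordinate in a constant number of comparisons. Set $v$ to true if the coordinate is the first, and to false otherwise.

We claim that if $\pi$ satisfies $y_c$, then this assignment satisfies $c$. By Lemma 5, there is a box $\prod_{\alpha}G_\alpha\subseteq\{M+1,\dots,2M\}^{A_c}$ with sides of size $m$ on which the ranking of the labels $(c,p)$ is governed by some coordinate $\alpha^*\in A_c$. It suffices to show that each variable $v$ of $c$ receives the value $\alpha^*(v)$.

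For $\alpha\in A_c$, let $g_\alpha:[2m]\to[2M]$ be the increasing enumeration of $I_v\cup G_\alpha$ if $\alpha(v)$ is true, and of $J_v\cup G_\alpha$ otherwise. To each $(i,j)\in[2m]^2$ we associate a label $\Lambda(i,j)$ whose level under each $\alpha$ is
$$g_\alpha(i)\ \text{ if }\alpha(v)\text{ is true},\qquad g_\alpha(j)\ \text{ otherwise}.$$
If $i,j\le m$, we use the label of $v$ given by the $i$-th element of $I_v$ and the $j$-th element of $J_v$. Otherwise we use the label of $c$ with these levels. The map $\Lambda$ is injective, because $v$ takes both values on $A_c$. Through it, $\pi$ induces a ranking of $[2m]^2$.

This ranking is compatible. Indeed, if points $p_1,\dots,p_r$ sort to a member of $R$ in each coordinate, then their labels sort to a member of $R$ under every $\alpha$. The corresponding constraint lies in $y_c$, so $\pi$ satisfies it.

On $[m]^2$, the ranking is governed by the first coordinate if $v$ was set to true, and by the second otherwise. On $\{m+1,\dots,2m\}^2$, it is governed by the first coordinate if $\alpha^*(v)$ is true, and by the second otherwise. Since $\omega=\infty$, Lemma 6 shows that the two values agree. This proves the claim.

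Now run a supposed $\mathrm{poly}(k)$-time learner, within its time bound, with $\varepsilon=\varepsilon_1/H$, and decode $\pi=h(1)$. Accept if the decoded assignment falsifies at most an $\varepsilon_1$ fraction of the clauses. By the claim, the fraction falsified is at most $H\cdot err(h)$. So satisfiable formulas are accepted with probability at least $2/3$, and formulas on the other side of the gap are never accepted. Hence NP = RP. ∎

For $\omega\ge2$, the hypothesis of Section 3 is not a linear sorting function of $x$. The same reduction shows that this is necessary. Call a learner *proper* if it outputs weights $w_1,\dots,w_k\in\mathbb R^d$ and is charged an error whenever some way of breaking ties among the scores violates the example.

**Corollary 1.** *If $\omega\ge2$, then there are constants $\gamma,\varepsilon>0$, depending on $\Gamma$, for which no proper learner runs in time $\mathrm{poly}(k)$ unless NP = RP, even for $d=C=1$.*

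*Proof.* By Lemma 1, at least one of $\omega^+(\Gamma)$ and $\omega^-(\Gamma)$ is infinite. So $\Gamma\cup\Gamma^{\rm rev}$ has infinite width, and we apply the reduction to it. Present each constraint whose predicate is in $\Gamma$ at $x=1$. Present each remaining constraint at $x=-1$, with its predicate reversed. Only $\Gamma$-constraints now appear, and the same weights give the same margin.

If $\pi$ sorts the learner's scores at $x=1$, then the reverse of $\pi$ sorts them at $x=-1$. So the error of $\pi$ on the original distribution is at most the error charged to the learner, and we decode $\pi$ as before. ∎

## 5 Conclusions

For finite languages and separable data, the width determines what the margin can buy. At width 1, learning is fully polynomial. At larger finite width, a constant margin still permits a reduction to one hyperplane, and the cost of a smaller margin for SQ learners is $\omega^{\Theta(1/\gamma)}$. At infinite width, some constant margin is already intractable unless NP = RP. The width belongs to a language as a whole: "not the best" and "not the worst" each have width 2, but the language containing both has infinite width.

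Our lower bounds need the number of labels to grow, and we have not classified the problem for fixed $k$. We also leave open whether the bound $\omega^{\Omega(1/\gamma)}$ extends from SQ learners to all learners under a standard assumption.
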